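# THE WORST CASE OF THE "ATTILA" HEURISTIC FOR THE QUADRATIC KNAPSACK PROBLEM ON MINOR-CLOSED CLASSES OF GRAPHS

Claude

*Autonomous unpublished manuscript*

The greedy deletion heuristic of Chaillou, Hansen and Mahieu is analysed for non-negative coefficients, items weighing at most a third of the capacity, and total weight at most $R$ times the capacity. Planar instances are constructed on which it loses a factor $2^{\sqrt{2\log_2R}}$, up to a power of $\log R$. This is shown to be the worst case, again up to a power of $\log R$, whenever a fixed minor is excluded, even if the loss is measured against the network flow bound. For treewidth $w$ the worst loss is $2^{w+O(\log w)}$. A classification of all minor-closed classes follows.

## 1. INTRODUCTION.

Given items $V=\{1,\dots,n\}$ with weights $a_j$, a capacity $b$ and coefficients $c_{ij}\ge0$, not all zero, the *quadratic knapsack problem* asks for a set $S\subseteq V$ that maximizes

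$$f(S)=\sum_{i\in S}\sum_{j\in S}c_{ij}\tag{1}$$

subject to

$$a(S)=\sum_{j\in S}a_j\le b.\tag{2}$$

The *graph* $G$ of the instance has an edge $ij$, of *profit* $c_{ij}+c_{ji}$, whenever $i\ne j$ and this number is positive.

Chaillou, Hansen and Mahieu ([3]) enclose the optimal value $opt$ between two bounds. The upper one,

$$UB=\min_{\lambda\ge0}\ \max_{S\subseteq V}\ \{f(S)+\lambda(b-a(S))\},$$

is computed by maximum flows. The lower one comes from their "Attila" heuristic. This starts from $S=V$ and, as long as $a(S)>b$, deletes from $S$ an item that minimizes

$$q_j(S)=\sum_{i\in S}(c_{ij}+c_{ji})/a_j.$$

Ties are broken arbitrarily. We call the final set $H$ and put $LB=f(H)$. In the experiments of [3], $LB$ is on average within 0.2% of $opt$. We ask how far this observation can be turned into a guarantee when $G$ is structured.

Large items must be excluded. Two items of weight $b/2$ joined by an edge, and a tiny third item with large $q_j$, already make $opt/LB$ arbitrarily large. We therefore assume throughout that

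$$0<a_j\le b/3\ \text{ for all } j,\qquad b<a(V)\le Rb.\tag{3}$$

The closest earlier result is due to Asahiro, Iwama, Tamaki and Tokuyama ([1]). For unit weights, $b<n/3$ and unrestricted graphs, they place the worst value of $opt/LB$ between $2(n/b-1)-O(1/b)$ and $2(n/b-1)+O(n/b^2)$. Pferschy and Schauer ([8]) give approximation schemes, by other methods, for bounded treewidth and for planar graphs. We know of no analysis of the deletion heuristic on such graphs.

The following is proved under (3), all logarithms being in base 2.

- If $G$ has treewidth at most $w$, then $UB/LB=O(w^22^w)$. There are such instances with $opt/LB\ge2^{w-4}$.
- If $G$ has no $K_h$ minor, then $UB/LB\le2^{\sqrt{2\log R}}(2+\log R)^{D}$, where $D$ depends only on $h$. There are planar instances with $opt/LB=\Omega\big(2^{\sqrt{2\log R}}/\sqrt{\log R}\big)$.

So the heuristic has no constant guarantee on planar graphs, nor one polynomial in $\log R$. Moreover, the leading term of the exponent does not depend on $h$. Minors enter because the deletions occur in cascades, each of which is a connected subgraph.

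Section 2 contains the examples and section 3 describes the cascades. The matching upper bounds and the classification are derived in the last section.

## 2. EXAMPLES.

In this section all weights are 1, there are no linear terms, and $b\ge3$ is any integer. Then $q_j(S)$ is the total profit of the edges at $j$ within $S$, which we call the *degree* of $j$.

Fix an integer $L\ge1$ and put $\varepsilon=1/(L+1)$ and $\beta=2(1-\varepsilon)$. The graph $G_L$ consists of horizontal paths $V_0,\dots,V_L$, called *layers*, with $|V_0|=b$. Each vertex of $V_{i-1}$ is joined to

$$m_i=(L+1)\,2^{L-i+1}$$

consecutive vertices of $V_i$, its *children*. These groups of children partition $V_i$ and appear in the same order as their parents.

Even layers are read from left to right and odd layers from right to left. Thus the last vertex of $V_i$ is a child of the first vertex of $V_{i-1}$. The profits are:

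- $2$ on the edges of $V_0$;
- $(1-\varepsilon)\beta^i$ on the edges of $V_i$, for $i\ge1$;
- $\varepsilon\beta^i$ between a vertex of $V_i$ and its parent, except that this profit is $\beta^i$ for the last vertex of $V_i$.

So for $i\ge1$, the edges from any vertex of $V_i$ to its parent and to its successor, if it has one, have total profit $\beta^i$.

**Property 1.** *$G_L$ is planar and has treewidth at most $L+1$. The heuristic meets no tie on it, and $opt/LB\ge2^{L-3}$.*

**Proof.** $G_L$ is obtained from a grid with $L+1$ rows by contracting intervals of the rows. This gives the first assertion.

We claim that the heuristic deletes $V_L,V_{L-1},\dots,V_1$, each in reading order. Suppose that $V_0,\dots,V_{i-1}$ and a non-empty final segment of $V_i$ remain, with $i\ge1$. The first vertex of the segment has degree $\beta^i$. All other degrees are larger:

- The other vertices of the segment have degree $(2-\varepsilon)\beta^i$.
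- If $i=1$, the vertices of $V_0$ have degree at least $2>\beta$.
- If $i\ge2$, the first vertex of $V_{i-1}$ has degree at least $\beta^{i-1}+\beta^i$. The others have degree at least $(2-\varepsilon)\beta^{i-1}>\beta^i$.
- A vertex of $V_{l-1}$ with $l<i$ still has all its children, so its degree exceeds $m_l\varepsilon\beta^l\ge\beta^L\ge\beta^i$.

Hence $H=V_0$ and $LB=2(b-1)$. Taking $b$ consecutive vertices of $V_L$ shows that

$$opt/LB\ge(1-\varepsilon)\beta^L/2=(1-\varepsilon)^{L+1}2^{L-1}\ge2^{L-3}.\qquad∎$$

**Corollary 1.1.** *For every $w\ge2$, some instance of treewidth at most $w$ has $opt/LB\ge2^{w-4}$. For every large $R$, some planar instance satisfying (3) has*

$$opt/LB\ge\frac{2^y}{32(y+1)},\qquad\text{where } y=\sqrt{2\log R}.$$

**Proof.** For the first part take $L=w-1$. For the second take $L=\lfloor y-\log(2y+2)\rfloor$. Since $n\le2|V_L|$, we have for $L\ge2$

$$\log(n/b)\le1+L\log(2L+2)+\tfrac12L(L-1)\le\tfrac12\big(L+\log(2L+2)\big)^2\le\log R.$$

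Property 1 gives the ratio. ∎

The solutions of the Lagrangean problems are nested ([3]). One may thus try to improve the heuristic by starting it from the smallest infeasible one, as in the deletion step of the method of Hochbaum, Baumann, Goldschmidt and Zhang ([7]). On $G_L$ the maximum flows supply no new starting set. (The method of [7] also has an insertion step, which is not considered here.)

**Property 2.** *Let $L\ge4$ and $\lambda_0=f(V)/n$. On $G_L$, the only maximizer of $f(S)-\lambda|S|$ is $V$ for $\lambda<\lambda_0$, and $\emptyset$ for $\lambda>\lambda_0$.*

**Proof.** It suffices to share the profit of each edge between its ends so that every vertex receives $\lambda_0$, for then $f(S)\le\lambda_0|S|$ for all $S$.

First give each vertex of $V_i$, $i\ge1$, its edges to its parent and successor, worth $\beta^i$. Share the edges of the path $V_0$ so that each of its vertices receives $2(b-1)/b$. As $|V_L|\ge n/2$ and $\beta^L\ge4$, we have $2\le\lambda_0\le\beta^L$.

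The shortfalls with respect to $\lambda_0$ sum to zero. They are non-negative up to some layer and negative afterwards. The total shortfall $\delta_i$ of $V_0,\dots,V_{i-1}$ therefore satisfies

$$0\le\delta_i\le2|V_{i-1}|\beta^L\le|V_i|\,\varepsilon\beta^i.$$

So each vertex of $V_i$ can hand over to its parent an amount $\delta_i/|V_i|$ of their common edge. All vertices then receive $\lambda_0$. ∎

A small number of quadratic terms, with no condition on minors, allows a much larger loss.

**Property 3.** *For $R=2^L$, some instance satisfying (3) has fewer than $2n$ edges and $opt/LB\ge\sqrt R/4$.*

**Proof.** Keep $V_0$ and now let $\beta=\sqrt2$. For $1\le i\le L$, let $V_i$ be a path joined by a perfect matching to $V_0\cup\dots\cup V_{i-1}$. The last vertex of $V_i$ is matched to the first of $V_{i-1}$ with profit $\beta^i$. All other new edges have profit $\beta^i/2$.

By induction, within $V_0\cup\dots\cup V_i$ every vertex except the first of $V_i$ has degree at least $\frac32\beta^i$, which exceeds $\beta^{i+1}$. As in Property 1, the layers are then deleted in order, each vertex of $V_i$ at degree $\beta^i$. Thus $n=2^Lb$, $LB=2(b-1)$ and $opt\ge(b-1)\beta^L/2$. ∎

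## 3. PROPERTIES OF THE DELETION SEQUENCE.

Consider any instance satisfying (3). For $j\notin H$, let $r_j$ be the value of $q_j$ when $j$ is deleted. The first two properties adapt the usual averaging and charging arguments for this heuristic ([1], [4]) to general weights.

**Property 4.** *If $j$ is deleted from $S$, then $r_j\le2f(S)/a(S)$ and $f(S)\le9(a(S)/b)^2f(H)$.*

**Proof.** The first inequality follows from $\sum_{i\in S}a_iq_i(S)=2f(S)$. Put $A=a(S)$ and $\mu=b/3$. The deletion costs at most $r_ja_j$, so

$$f(S\setminus\{j\})\ge\Big(1-\frac{2a_j}{A}\Big)f(S)\ge\Big(1-\frac{a_j}{A-\mu}\Big)^2f(S).$$

The last step amounts to $a_jA\le2\mu(A-\mu)$, which holds as $a_j\le\mu$ and $A>3\mu$. Hence $f(S)/(a(S)-\mu)^2$ never decreases during the run. At the end, $a(H)-\mu>b/3$. ∎

In particular $f(H)>0$. From now on we scale the data so that

$$b=1,\qquad LB=f(H)=1.$$

Property 4 then gives $r_j\le18\,a(S)$. Let $\kappa=\max_jr_j$.

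**Property 5.** *$UB\le1+\kappa\le1+18R$.*

**Proof.** Charge each term of (1) that does not lie within $H$ to the first deleted of its indices. The total charge of $j$ is at most $r_ja_j$. So $f(S)\le1+\kappa\,a(S)$ for all $S$, and it remains to take $\lambda=\kappa$. ∎

To bound $\kappa$, choose an integer $L\ge1$ and a number $t_0\ge1$. Put $\varepsilon=1/L$ and $t_i=(2+\varepsilon)^it_0$, so that $t_L<2^{L+1}t_0$. For the rest of this section suppose that

$$\kappa>t_L.\tag{4}$$

For $0\le i\le L$, let $\tau_i$ be the last deleted vertex with $r_{\tau_i}>t_i$. Let $U_i$ consist of $\tau_i$ and the vertices deleted after it. The *phases* are

$$P_0=U_0,\qquad P_i=U_i\setminus U_{i-1}\quad(1\le i\le L).$$

They are intervals of the deletion sequence, and higher phases are deleted earlier. Let $T=\{\tau_0,\dots,\tau_L\}$.

**Property 6.**

*a) For $v\in U_i$ we have $q_v(U_i\cup H)>t_i$ and $r_v\le12t_i$. If $v\neq\tau_i$, then $r_v\le t_i$.*

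*b) $a(P_0)\ge t_0/18-1$.*

*c) Every non-empty phase induces a connected subgraph of $G$.*

**Proof.** The vertex $\tau_i$ is deleted from $U_i\cup H$. Thus in a) only the bound on $r=r_{\tau_i}$ needs proof. With $A=a(U_i\cup H)>1$,

$$rA\le2f(U_i\cup H)\le2(1+t_iA+r/3).$$

This gives $rA/3\le4t_iA$.

Part b) follows from $t_0<r_{\tau_0}\le18\,a(P_0\cup H)$.

For c), let $v\in P_i\setminus\{\tau_i\}$. By a), $q_v$ decreases between the moment just before $\tau_i$ is deleted and the deletion of $v$. So $v$ has a neighbour in $P_i$ that is deleted before it. Repeating this step leads to $\tau_i$. ∎

Orient each edge within $U_L$ towards the end that is deleted first. There is no directed cycle, and the index of the phase never decreases along a directed path. Let $\Gamma(X)$ be the set of heads of the arcs with tail in $X$.

**Property 7.** *For $X\subseteq U_i$,*

$$\sum_{v\in X}(t_i-r_v)a_v\le\sum_{u\in\Gamma(X)\cap U_i}r_ua_u.$$

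**Proof.** The arcs from $v$ into $U_i$ have total profit $(q_v(U_i\cup H)-r_v)a_v\ge(t_i-r_v)a_v$. The arcs entering $u$ have total profit at most $r_ua_u$. ∎

**Corollary 7.1.** *Let $T\subseteq Z\subseteq V$ and $\Gamma_Z(X)=\Gamma(X)\setminus Z$. For $1\le i\le L$ and $X\subseteq U_{i-1}\setminus Z$,*

$$(1+\varepsilon)\,a(X)\le a(\Gamma_Z(X)\cap U_{i-1})+3\,a(\Gamma_Z(X)\cap P_i)+36\,a(Z).\tag{5}$$

**Proof.** Insert the bounds of Property 6 a) into Property 7, divide by $t_{i-1}$, and use $t_i\le3t_{i-1}$. ∎

## 4. MATCHING UPPER BOUNDS.

**Property 8.** *If (3) holds and $G$ has treewidth at most $w$, where $w\ge1$, then $UB/LB\le1+7200(w+2)^22^w$.*

**Proof.** Take $L=w+2$ and $t_0=900L^2$. By Property 5 it suffices to refute (4).

For any non-negative vertex weights, a graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves no component with more than half the total weight ([5, Chap. 7]). Choose such a set $B$ for the weights $a_j$ on $P_0$ and zero elsewhere.

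Some phase $P_i$ with $i\ge1$ misses $B$. By Property 6 c) it lies in one component $W$ of $G-B$; take $W=\emptyset$ if $P_i$ is empty. Put $Z=B\cup T$, so that $a(Z)\le2L/3$, and let $X=U_{i-1}\setminus(Z\cup W)$.

The set $\Gamma_Z(X)$ misses $W$. Hence it misses $P_i$, and its part in $U_{i-1}$ lies in $X$. Now (5) gives $a(X)\le36L\,a(Z)\le24L^2$. Therefore

$$a(P_0)\le2a(P_0\setminus W)\le2a(X)+2a(Z)<50L^2-1,$$

contrary to Property 6 b). ∎

For an excluded minor we need a fact about graphs. Suppose that $3C$ disjoint connected vertex sets are arranged in three lists of length $C$. A *tripod* for these lists consists of three paths, its *legs*, which start at a common *centre* and are otherwise disjoint. For $\alpha=1,2,3$, leg $\alpha$ must meet each set of list $\alpha$ in a non-empty subpath, in the order of the list, and must miss all sets of the other two lists.

The next property is a variant of Wood's results on clique minors in products of trees ([10]). It is proved here in the form required.

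**Property 9.** *For every $h\ge3$ there are integers $C$ and $N$ such that any graph with $N$ disjoint tripods for the same three lists of length $C$ has a $K_h$ minor.*

**Proof.** Every graph has a subdivision that embeds in a book with three pages ([2]). This means that its vertices can be placed on a line and its edges split into three classes, with no two edges of a class crossing. Take such a subdivision of $K_h$. Replace each vertex by consecutive points, one for each incident edge, ordered so that the classes become non-crossing matchings. Let $\nu\ge h$ be the number of points.

Consider three $\nu\times\nu$ grids whose common first row consists of these points. Draw each matching in its own grid, joining $x<x'$ through column $x$, row $x'-x+1$ and column $x'$. These paths are disjoint, and the points of each vertex are connected along the first row. So the union of the three grids has a $K_h$ minor.

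Now take $N=h^3\nu^4$ and $C=\nu N^N$, and label the tripods $1,\dots,N$. Each set of list $\alpha$ can be partitioned into $N$ connected parts, each containing the subpath of one tripod. The adjacencies between the parts contain a tree on $\{1,\dots,N\}$. Some $\nu$ sets of the list give the same tree $F_\alpha$.

Keep only these sets and the legs. Contract each part to a vertex, and shorten the intervening pieces of the legs to edges. For each $\alpha$ we obtain $\nu$ copies of $F_\alpha$, the *rows*, whose vertices labelled $x$ form a path, the *column* $x$. The three graphs so obtained are disjoint. In each of them, the first vertex of column $x$ is adjacent to the centre of tripod $x$.

Suppose some $F_\alpha$ has at least $h$ leaves. The columns of $h$ leaves and the non-leaf parts of $h$ rows then form a $K_{h,h}$ minor, which contains a $K_h$ minor.

Otherwise each $F_\alpha$ is a union of fewer than $h$ paths. So some $\nu^4$ labels lie on a single path in each of the three trees. Any sequence of $k^2$ distinct numbers has a monotone subsequence of length $k$ ([6]). Applying this twice gives $\nu$ labels that occur in the same order, up to reversal, on all three paths. In each row, shorten the subpaths between consecutive such labels to edges. Then contract the edges at the corresponding $\nu$ centres. This yields three $\nu\times\nu$ grids with a common first row. ∎

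We return to the phases. Put $s=L^3$. A *$d$-climb* from $v\in P_i$ is a directed path that starts at $v$, has at most $ds$ arcs, and meets exactly the phases $P_i,\dots,P_{i+d}$.

**Property 10.** *Assume (4) and $\log R\le L^2$. Let $Z\supseteq T$ and $i+d\le L$. The vertices of $P_i$ that have no $d$-climb avoiding $Z$ have total weight at most $(40L)^d(1+a(Z))$.*

**Proof.** For $d=0$ these vertices form $P_i\cap Z$. Let $d\ge1$, and let $B$ be the set of vertices of $P_{i+1}$ with no $(d-1)$-climb avoiding $Z$. Let $X_0$ be the set of vertices of $P_i\setminus Z$ with no $d$-climb avoiding $Z$, and put $X_{k+1}=\Gamma_Z(X_k)\cap P_i$.

For $k<s$ we have $\Gamma_Z(X_k)\cap P_{i+1}\subseteq B$, since otherwise some vertex of $X_0$ would have a $d$-climb avoiding $Z$. With $M=L(3a(B)+36a(Z))$, inequality (5) gives

$$a(X_{k+1})-M\ge(1+\varepsilon)(a(X_k)-M).$$

As $a(X_s)\le R\le2^{L^2}\le(1+\varepsilon)^s$, it follows that $a(X_0)\le M+1$. The weight in question is thus at most $M+1+a(Z)$. The inductive bound on $a(B)$ completes the proof. ∎

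In $G_L$, every edge lies within a layer or joins two consecutive layers. The main point of the next proof is that excluding a minor forces nearly the same behaviour on the phases.

**Property 11.** *For every $h\ge3$ there is a constant $D$ such that, if (3) holds and $G$ has no $K_h$ minor, then*

$$UB/LB\le2^{\sqrt{2\log R}}\,(2+\log R)^D.$$

**Proof.** Take $C$ and $N$ from Property 9 and put

$$p=\big\lceil\sqrt{2\log R}\,\big\rceil,\qquad g=hC,\qquad\ell=p+g+3,\qquad L=\ell+C.$$

Constants implied by $O(1)$ depend only on $h$. We refute (4) for some $t_0=L^{O(1)}$. This gives $\kappa\le2^pL^{O(1)}$, and the result follows from Property 5. So assume (4); the value of $t_0$ is fixed at the end of step a).

a) *Exceptional vertices.* A *comb* for a set of $h$ phases is a connected vertex set that misses these phases and has a neighbour in each of them. Since phases are connected, $h$ disjoint combs for the same phases would give a $K_{h,h}$ minor. So there are fewer than $h$. Likewise, any three lists of $C$ phases, all distinct, have fewer than $N$ disjoint tripods.

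Call a comb or tripod *small* if it has at most $\sigma=(h+2)Cs$ vertices. For each set of $h$ phases take a maximal family of disjoint small combs. For each triple of lists take a maximal family of disjoint small tripods. Let $Z$ consist of $T$ and the vertices of all these families. Then every small comb or tripod meets $Z$, and

$$|Z|\le L+1+\sigma\big(h(L+1)^h+N(L+1)^{3C}\big).$$

Let $Z'$ consist of $Z$ and the vertices of $U_\ell$ that have no $C$-climb avoiding $Z$. By Property 10, $a(Z')\le z$ for a number $z=L^{O(1)}$, $z\ge1$, that does not depend on $t_0$. We take $t_0=1000\,(40L)^Cz$.

b) *A starting set.* Let $E\subseteq P_C$ be the set of last vertices of the $C$-climbs that start in $P_0$ and avoid $Z$. No $C$-climb from $P_0$ avoids $Z\cup E$. Properties 6 b) and 10 therefore give

$$t_0/18-1\le(40L)^C(1+z+a(E)),$$

whence $a(E)\ge49z$. Define

$$Y_0=E\setminus Z',\qquad Y_{k+1}=(\Gamma(Y_k)\cap U_\ell)\setminus Z'.$$

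Then $a(Y_0)\ge48z$.

c) *Few phases are skipped.* We show that

$$Y_k\subseteq U_{k+g}\qquad(0\le k\le p).\tag{6}$$

A vertex of $Y_k$ is the end of a directed path $Q$ that avoids $Z$. This path consists of a $C$-climb from $P_0$, followed by $k$ arcs whose ends all lie in $U_\ell\setminus Z'$. Consider one of these $k$ arcs, from $v\in P_i$ to $u\in P_j$. We have $i\ge C$, and both $v$ and $u$ have $C$-climbs avoiding $Z$.

First, $j\le i+C$. Otherwise $v$ is the centre of a tripod with the following legs and lists:

- the part of $Q$ up to $v$, reversed, with the list $P_{C-1},\dots,P_0$;
- the climb from $v$, with the list $P_{i+1},\dots,P_{i+C}$;
- the arc $vu$ followed by the climb from $u$, with the list $P_{j+1},\dots,P_{j+C}$.

Indeed, apart from $v$, the first leg is deleted after $v$, the second is deleted before $v$ and lies in $U_{i+C}$, and the third lies outside $U_{i+C}$. This tripod has at most $3Cs+p+2\le\sigma$ vertices and avoids $Z$, which is impossible.

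Second, fewer than $h$ of the $k$ arcs have $j\ge i+2$. Otherwise choose $h$ such arcs. For each of them $Q$ misses $P_{i+1}$, and these $h$ phases are distinct. For each, add to $Q$ the part within $P_i$ of the climb from $v$. This part ends at a neighbour of $P_{i+1}$. The resulting set is connected and meets only phases that $Q$ meets. It is thus a comb with at most $(h+1)Cs+p+1\le\sigma$ vertices that avoids $Z$, which is again impossible.

So $Q$ ends in a phase of index at most $C+k+(h-1)(C-1)\le k+g$. This proves (6).

d) *Growth.* Let $k<p$ and apply Property 7 with $X=Y_k$ and $i=\ell$. By (6) and Property 6 a), we have $r_v\le t_{k+g}\le t_\ell/2$ on $Y_k$, and $r_u\le t_{k+g+1}$ on $Y_{k+1}$. Hence

$$\tfrac12t_\ell\,a(Y_k)\le t_{k+g+1}\,a(Y_{k+1})+12\,t_\ell\,z.$$

If $a(Y_k)\ge48z$, this yields

$$a(Y_{k+1})\ge\frac{t_\ell}{4\,t_{k+g+1}}\,a(Y_k)\ge2^{p-k}a(Y_k).$$

By induction, $a(Y_p)\ge2^{p(p+1)/2}a(Y_0)>R$. This contradicts (3). ∎

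**Corollary 11.1.** *Let $\mathcal G$ be a minor-closed class of graphs. As $R\to\infty$, the supremum of $opt/LB$ over the instances satisfying (3) with $G\in\mathcal G$ is as given in Table 1. The same holds for $UB/LB$.*

| Class $\mathcal G$ | Worst ratio |
|---|---|
| omits some planar graph | $O(1)$ |
| contains all planar graphs, but not all graphs | $2^{\sqrt{2\log R}\,\pm\,O(\log\log R)}$ |
| all graphs | $\Theta(R)$ |

Table 1. Worst-case ratios. The implied constants depend on $\mathcal G$.

**Proof.** Recall that $opt\le UB$. Graphs without a fixed planar minor have bounded treewidth ([9]), so the first line follows from Property 8. A class in the second line excludes some $K_h$, so Corollary 1.1 and Property 11 apply.

In the third line the upper bound is Property 5, and the lower bound is known from [1]. For a direct example take unit weights, a clique on $b$ vertices with profits 1, and a disjoint clique on $n-b\ge b$ vertices with profits $b/(n-b-1)$. The first clique is deleted first, so $opt/LB\ge(n-b-1)/b$. ∎

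The exact power of $\log R$ in Property 11 is not determined here. We also do not know whether the factor $w^2$ in Property 8 can be removed.
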